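# On Exact Learning of Dispersed and Choice Iteration from Random Treebanks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a treebank must be to determine a Categorial Dependency Grammar (CDG). We consider CDG that use dispersed and choice iteration together, under two restrictions: no two choice iterations are adjacent, and for each word and side a dependency is either always or never iterated. This class is not learnable in the limit from dependency structures.

Suppose that the structures are drawn independently from a weighted grammar of this class with at most $n$ dependency names. Suppose also that each lexical entry occurs with probability at least $1/n$ in a sentence of at most $n$ words, and that each iterated dependency is realized with probability at least $\mu$ wherever its type allows it (with a proviso for discontinuous dependencies). We show that, for fixed $\mu$, the lexicon can be recovered exactly, with high probability, in polynomial time from $n^{c(\mu)}$ structures. The weights are unknown, and neither a repetition threshold $K$ nor the number of types per word is fixed. The best exponent $c(\mu)$ is $\mu^{-\Theta(1)}$. Faithful learners need exponentially many structures. So does every learner if either restriction on the grammar is dropped, or if optional arguments are admitted.

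**Keywords:** Grammatical inference, Categorial dependency grammar, Iterated types, Treebank, Sample complexity, Population recovery.

## 1 Introduction

A class of grammars is *learnable in the limit* [13] if a single algorithm, reading any enumeration of the examples generated by a grammar of the class, settles after finitely many steps on an equivalent grammar. The definition does not say how many steps are needed. For dependency grammars the examples are the dependency structures (DS) of a treebank, and one would like to know whether a treebank of moderate size determines the grammar.

The difficulty comes from *repeatable* dependencies, such as those of modifiers and circumstantials. By Mel'čuk's Principle of repeatable dependencies [18], dependencies are of two kinds: a governor has at most one subordinate through a dependency of the first kind, and arbitrarily many through one of the second. Categorial Dependency Grammars (CDG) [10] express the second kind by iterated types. Because of these types, they are not learnable in the limit from DS [3].

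Béchet, Dikovsky and Foret [4] introduced *dispersed* iteration, which admits a dependency anywhere on one side of the governor, and *choice* iteration, which admits a set of dependencies in one argument position. For each they proved learnability in the limit under a *$K$-star revealing* condition, which equates $K$ repetitions with arbitrarily many. They asked about grammars using both iterations. Later work [5, 6] gives syntactic criteria and treats other forms of iteration, again in the limit.

The learners of [4] are *faithful*: their hypotheses never overgenerate. This is costly. Take a verb with $m$ positions around its complements. A circumstantial may be dispersed over all of them, or the verb may have $m$ types, each excluding it from one position. Only a sentence with a circumstantial in every position separates the two grammars, and such sentences are exponentially rare. A faithful learner has to wait for one.

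We show that a learner which uses frequencies does not have to wait. Call a grammar with both iterations *principled* if it has no adjacent choice iterations and if, for each word and side, every dependency is either always or never iterated. The examples are independent draws from a weighted grammar. Two parameters, defined in Section 3, describe it: $n$ bounds the number of names and the rarity of lexical entries, and $\mu$ is a lower bound on the probability that an allowed iterated dependency is realized.

1. Principled grammars are recovered exactly, with high probability, from $n^{O(\mu^{-3}\log^2(1/\mu))}$ examples, in polynomial time for fixed $\mu$ (Theorem 2). Discontinuous dependencies are allowed. The learner uses no queries and is not told which dependencies are repeatable.
2. The exponent must be at least of order $\mu^{-1/3}/\log(1/\mu)$ (Theorem 3).
3. Already for $\mu=1/2$, every learner needs $2^{\Omega(\sqrt n)}$ examples if a dependency may be both iterated and not iterated, if iterations may be adjacent, or if arguments may be optional (Theorem 4).

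Thus repeatability, which obstructs learning in the limit, helps with random data. An iteration has no memory, so what remains of it after some subordinates have been read is a fresh sample from the same hidden type. An optional argument gives no second sample.

Identification from random examples goes back to Horning [14] and Angluin [1]. Polynomial results such as [8] approximate the distribution, which does not settle the status of rare structures. Others, such as [20], use queries. Our problem is closer to recovering the supports of the $k$ components of a mixture. The exact-recovery method of Mazumdar and Pal [17] for that problem examines all sets of about $\log k$ relevant coordinates, so it is not polynomial in $k$. In the related problem of noisy population recovery, De, Saks and Tang [9] achieve polynomial time for independent noise of known rate, and Lovett and Zhang [16] achieve quasi-polynomial time for unknown rates.

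We take three ideas from population recovery: extending candidates one coordinate at a time [11], filtering out distant candidates [15], and an attenuated inclusion–exclusion over the nearby ones ([9], building on [19]). In our setting the rates are unknown and vary from type to type, and the names within one iteration are not independent. Lemmas 1 and 2 deal with these difficulties.

Section 2 defines the grammars and Section 3 the random treebanks. Section 4 gives the learning algorithm and Section 5 the lower bounds. The theorems are proved in the Appendix.

## 2 Categorial Dependency Grammars with Both Iterations

### 2.1 Types and Derivations

We describe CDG by their derivation trees; the type calculus is in [4, 10]. A *name* is a dependency name or an anchor, and the name $S$ is the axiom.

A *potential* is a string of polarized valencies. For each valency name $v$, we regard $\swarrow v,\nwarrow v$ and $\nearrow v,\searrow v$ as two pairs of brackets. A potential is *balanced* if its projection on each pair is well bracketed. As in the vicinities of [4], the potential of a type is written in a fixed standard order, closing brackets first.

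**Definition 1.** A *mixed type* is an expression
$$[\alpha_1\backslash l_p\backslash\cdots\backslash l_1\backslash H/r_1/\cdots/r_q/\alpha_2]^P .$$
Here the *head* $H$ is a name, $P$ is a potential, and $\alpha_1,\alpha_2$ are dispersed iterations $\{d_1^*,\dots,d_i^*\}$, possibly empty. Each $l_i$ and $r_i$ is either a name, called a *plain argument*, or a choice iteration $(d_1|\cdots|d_j)^*$. No two choice iterations on the same side are adjacent. An *entry* is a word together with a mixed type. A *grammar* is a finite set of entries.

The plain arguments cut each side into *gaps*: $a$ arguments give $a+1$ gaps. Number the gaps of both sides $1,\dots,m$. Let $A_j$ consist of the names of the choice iteration in gap $j$, if any, and the names dispersed on that side. We call $A=(A_1,\dots,A_m)$ the *profile* of the entry. The entry with its iterations erased is its *frame*. Entries with the same frame and profile admit the same subordinates, and we identify them.

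A *derivation* is a finite ordered tree whose nodes carry entries and have left and right children. A node has one child for each plain argument, with that argument as its head. In each gap $j$ it has a sequence of children whose heads form a word of $A_j^*$. Placing each node between its left and right subtrees gives a sentence. The derivation is *closed* if the concatenation of its potentials, in sentence order, is balanced. It is *correct* if it is closed and its root has head $S$.

The DS of a correct derivation shows the words, the tree with its arcs labelled by the heads (anchors included), and the discontinuous dependencies joining matching brackets. It determines the potential of each node, but it does not show the entries. The set of these DS is $\Delta(G)$. Two grammars are *strongly equivalent* if they have the same set of DS.

### 2.2 Principled Grammars

**Definition 2.** A grammar with mixed types is *principled* if, for each word and each side, no name occurs on that side both as a plain argument and in an iteration among the types of the word.

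This is Mel'čuk's dichotomy, made relative to a word and a side. We do not limit the number of plain occurrences of a name.

Our examples are *flat* grammars. A flat grammar has no potentials. One word $g$ has types with head $S$ and right arguments only, and for every other name $d$ there is one word with the single type $[d]$. We write a type of $g$ as the pattern of its subordinates in sentence order, for instance $d^*\,b\,d^*$. A DS is then just a word of names.

**Proposition 1.** *Principled grammars are not learnable in the limit from DS.*

*Proof.* The flat grammars with patterns $d^0,\dots,d^i$ have strictly increasing sets of DS. The union of these sets is generated by the pattern $d^*$. Gold's argument [13] applies. ∎

## 3 Learning from Random Treebanks

**Definition 3.** A *weighted grammar* gives a positive weight $\theta_t$ to each entry $t$, and a positive weight $\theta_{t,j,d}$ to each name $d$ allowed in gap $j$ of $t$. The weight of a derivation is the product of the weights of its entries and of its children in gaps. The total weight of the correct derivations must be finite and positive. A *random derivation* is a correct derivation chosen with probability proportional to its weight. A *random treebank* consists of the DS of independent random derivations.

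This covers grammars with probabilities on their rules, conditioned on producing a correct derivation.

Consider the children of a node in gap $j$, from left to right, and take the longest initial sequence of them whose subtrees are closed. The word $v_j$ formed by their heads is the *run* of gap $j$. In a grammar without potentials, the run is the whole content of the gap.

Number the nodes in preorder, each node before its descendants. Let $\kappa_d$ be the total weight of the closed derivations with head $d$.

**Proposition 2.** *Condition a random derivation on an event of positive probability of the form "node $i$ carries the entry $t$". Then the runs of this node are independent of one another and of the derivation obtained by deleting their subtrees. With $p_{j,d}=\theta_{t,j,d}\kappa_d$ for $d\in A_j$, and $p_{j,d}=0$ otherwise,*
$$\Pr[v_j=d_1\cdots d_s]=\Big(1-\sum_d p_{j,d}\Big)\,p_{j,d_1}\cdots p_{j,d_s}.\tag{1}$$

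*Proof.* Inserting or deleting a balanced factor does not affect whether a potential is balanced. Changes below node $i$ do not affect its number. So deleting the subtrees of the runs leaves a correct derivation whose node $i$ carries $t$ and has empty runs. Conversely, in such a derivation we may insert at the start of each gap $j$ of node $i$ any sequence of closed derivations with heads in $A_j$. These operations are mutually inverse, and the weights multiply. This gives independence, and shows that $\Pr[v_j=d_1\cdots d_s]$ is proportional to $p_{j,d_1}\cdots p_{j,d_s}$. The total weight is finite, so $\sum_d p_{j,d}<1$ and (1) follows. ∎

The law (1) depends on the entry, but not on $i$.

**Definition 4.** Let $n\ge2$ and $0<\mu\le 1/2$. A weighted grammar is *$(n,\mu)$-attested* if:

1. it has at most $n$ names;
2. for every entry $t$, with probability at least $1/n$ a random derivation has at most $n$ nodes and uses $t$;
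3. for every entry, every gap $j$ and every $d\in A_j$, the run $v_j$ contains $d$ with probability at least $\mu$.

Condition 3 does not bound the size of an iteration. If in each gap all allowed names and the decision to stop are equally likely in (1), it holds with $\mu=1/2$. With discontinuous dependencies, it requires each iterated name to have closed subtrees. Other subtrees may occur as well.

Following [4], a learner is *faithful* for $G$ if, on every enumeration of $\Delta(G)$, all its hypotheses generate subsets of $\Delta(G)$.

**Proposition 3.** *For each $m\ge2$ there are principled grammars $G$ and $G'$, with $G$ weighted and $(O(m),1/2)$-attested, such that the following holds. Given $N$ random DS of $G$, a learner faithful for $G'$ returns a grammar strongly equivalent to $G$ with probability at most $N2^{-m}$.*

*Proof.* Let $G$ be flat with the single pattern $d^*b_1d^*\cdots b_{m-1}d^*$, so that $d$ is dispersed, and let $p_{j,d}=1/2$. Let $G'$ have the $m$ patterns obtained by erasing one $d^*$. A random DS of $G$ lies outside $\Delta(G')$ with probability $2^{-m}$. Until such a DS appears, the input begins an enumeration of $\Delta(G')$, so the hypothesis generates a subset of $\Delta(G')\subsetneq\Delta(G)$. ∎

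Both grammars are choice $K$-star revealing for every $K\ge2$. So the bound applies to the algorithm $\mathbf{TGE}^{(K)}_{ch}$ of [4].

## 4 Exact Learning of Dispersed and Choice Iteration

A *$\mu$-law with profile $A$* is the law of a tuple $v=(v_1,\dots,v_m)$ of independent words of the form (1), where $v_j\in A_j^*$ and each $d\in A_j$ occurs in $v_j$ with probability at least $\mu$. The runs observed at a given frame follow a mixture of $\mu$-laws, one for each entry with that frame.

The next theorem tests whether a given profile occurs in such a mixture. A *statistic* is a randomized function of one tuple $v$.

**Theorem 1.** *Let $k\ge2$, let $\mathcal L$ be a list of at most $k$ profiles on the same gaps, and let $B\in\mathcal L$. There is a statistic $\Phi_{\mathcal L,B}$ such that, under every $\mu$-law with a profile $A\in\mathcal L$,*
$$\mathbb E\,\Phi_{\mathcal L,B}\ge \tfrac12\ \text{ if }A=B,\qquad |\mathbb E\,\Phi_{\mathcal L,B}|\le \tfrac1k\ \text{ if }A\ne B .$$
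*Its absolute value is at most $k^{c_1}$, where $c_1=O(\mu^{-3}\log^2(1/\mu))$. It is computed from $\mathcal L,B,k,\mu$ and $v$ in time $k^{c_1}$ times a polynomial in the sizes of $\mathcal L$ and $v$.*

The statistic does not depend on the parameters $p_{j,d}$, and the algorithm never estimates them.

From each DS the algorithm takes one *observation*. It chooses $i$ uniformly in $\{1,\dots,n\}$. It records the word, head and potential of node $i$, the heads of its left and right children, and which of their subtrees are closed. If there is no node $i$, the observation is blank. A *batch* is a set of fresh observations, whose size is fixed in the Appendix. The algorithm is shown in Fig. 1.

```
Algorithm ETP (extend-test-prune)
Input:  n, μ, δ and a random treebank.
Output: a grammar.

// step I: iterated names and frames
take a batch
for every word w, side s and name d
    let ĥ(i) be the fraction of observations that show the word w
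             with at least i children of head d on side s
    declare d iterated for (w,s) if 0 < ĥ(i) < 3/(4n²) for some i ≥ 1
erase the iterated names from the observations to obtain the frames

// step II: profiles
for every frame φ
    L := {(∅,…,∅)}
    for every pair (j,d) with d iterated for the word of φ
                         and the side of gap j
        L' := L ∪ {C with d added to C_j : C ∈ L}           // extend
        take a batch
        erase from its runs the pairs not yet treated
        for every B ∈ L'                                     // test
            average Φ_{L',B} over the batch, with k = 8n²,
            counting 0 for observations without the frame φ
        L := {B ∈ L' : this average exceeds 1/(4n²)}         // prune
        if |L| > n² then stop with failure
    output the entries with frame φ and a profile in L
```

**Fig. 1.** *Inference algorithm* **ETP**

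**Theorem 2.** *There is a function $c(\mu)=O(\mu^{-3}\log^2(1/\mu))$ with the following property. Let $G$ be a principled, $(n,\mu)$-attested weighted grammar, and let $0<\delta\le1/2$. Algorithm* **ETP** *reads at most $N=n^{c(\mu)}\log_2(1/\delta)$ random DS of $G$ and, with probability at least $1-\delta$, returns exactly the entries of $G$. Its running time is polynomial in $N$ and in the total size of the DS read.*

In particular, the output is strongly equivalent to $G$, also on structures far too rare to appear in the treebank.

**Corollary 1.** *Fix $\mu$. There is a learner, not given $n$ or $\delta$, that almost surely stabilizes on $G$ on an infinite random treebank of any principled, $(n,\mu)$-attested grammar $G$. With probability at least $1-\delta$ it does so after a number of examples polynomial in $n$ and $\log(1/\delta)$.*

*Proof.* In round $i=2,3,\dots$, run **ETP** with parameters $i,\mu,2^{-i}$ on fresh examples. For $i\ge n$ the grammar is $(i,\mu)$-attested. So for $i_0\ge n$, the probability that some round $i\ge i_0$ fails is at most $2^{1-i_0}$. ∎

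*Remark 1.* Step II is a result about mixtures in their own right. For fixed $\mu$, it recovers all profiles of a mixture of $\mu$-laws from polynomially many samples, in polynomial time, provided the mixing weights are at least inverse polynomial. No separation or rank condition on the components is needed. With one name per gap, these are mixtures of products of geometric distributions whose parameters are either $0$ or at least $\mu$.

## 5 Limits of Exact Learning

The following bounds hold for learners of unlimited computing power that know $n$ and $\mu$. We say that a learner *succeeds* on $G$ if it returns a strongly equivalent grammar with probability at least $2/3$.

**Theorem 3.** *Let $\mu\le1/256$ and $m=\lfloor(32\mu)^{-1/3}\rfloor$. For infinitely many $n$, a learner that succeeds on all flat, principled, $(n,\mu)$-attested grammars needs at least*
$$\tfrac13\,(n/32)^{m/\log_2(2m)}$$
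*examples.*

By Theorems 2 and 3, the best exponent of $n$ is $\mu^{-\Theta(1)}$ as $\mu\to0$.

Next we relax the form of the grammars. An *optional* argument $d^?$ is realized once or not at all. In cases (b) and (c) below, each iteration or optional argument is filled independently, and condition 3 of Definition 4 is required of each of them separately.

**Theorem 4.** *A learner needs $2^{\Omega(\sqrt n)}$ examples to succeed on all flat $(n,1/2)$-attested grammars of any one of the following kinds:*

- *(a) grammars with mixed types that need not be principled;*
- *(b) grammars that satisfy the condition of Definition 2 but may have adjacent iterations $d^*$;*
- *(c) grammars without iteration but with optional arguments, each realized with probability $1/2$ or $3/4$.*

*Remark 2.* The grammars in (b) are ordinary CDG. In [4], adjacent iterations are merged to make the learner converge. Theorems 2 and 4 show that excluding them also makes the difference between polynomial and exponential treebanks.

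## 6 Conclusion

For principled grammars with both iterations, and a fixed lower bound $\mu$ on the realization probabilities, a random treebank of size polynomial in $n$ determines the lexicon, and the lexicon can be found in polynomial time. Neither restriction on the grammar can simply be dropped, and the dependence of the exponent on $\mu$ is unavoidable. The exponent is large, and we make no claim of practical efficiency.

Two questions remain. The first is the right power of $1/\mu$ in the exponent, which lies between $1/3$ and $3$. The second concerns the $K$-star revealing classes of [4], which are incomparable with ours. They let a word use a name as a plain argument in one type and iterate it in another. The proof of Theorem 4(a) uses unboundedly many plain occurrences, so it does not rule out a polynomial bound for fixed $K$.

## APPENDIX

### Proof of Theorem 1

Decreasing $\mu$ by a factor of at most 2, we assume that $1/\mu$ is an integer.

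The law (1) has a description in continuous time. Let the names $d$ arrive according to independent Poisson processes of rates
$$x_{j,d}=\frac{p_{j,d}}{1-\sum_{d'}p_{j,d'}} .$$
Then $v_j$ is the word of arrivals before an independent exponential time $\tau$ of mean 1. Indeed, at each step the next event is the arrival of $d$ with probability $p_{j,d}$.

The number of occurrences of $d$ is at least $a$ with probability $y^a$, where $y=x_{j,d}/(1+x_{j,d})$. Hence $x_{j,d}\ge\mu$ for $d\in A_j$. Erasing $d$ from $v_j$ sets $x_{j,d}$ to 0 and keeps the other rates, so it turns a $\mu$-law into a $\mu$-law.

We first pretend that the gaps of the hidden law can be sampled repeatedly. A *probe* is a pair $(j,U)$, where $U$ is a set of words. To answer it, an independent copy of $v_j$ is drawn. If this copy has a prefix in $U$, the probe *succeeds* and returns the shortest such prefix. Otherwise it *fails* and returns nothing.

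A *$(T,M)$-experiment* is a randomized procedure that makes at most $T$ adaptively chosen probes, then receives an independent tuple $v$, and outputs a number. Whatever answers it gets, the output has absolute value at most $M$.

**Lemma 1.** *For every $(T,M)$-experiment there is a statistic, bounded by $3^TM$, that has the same expectation under every $\mu$-law. It is evaluated by at most $3^T$ executions of the experiment, with answers that are factors of the words $v_j$.*

*Proof.* Fix the random choices of the experiment $E$ in advance. We define the statistic $\widehat E$ by induction on $T$. If $E$ makes no probe, let $\widehat E=E$.

Otherwise let $(j,U)$ be the first probe. Let $E_u$ and $E_\bot$ be the continuations after the answer $u$ and after failure. If $v_j$ has no prefix in $U$, put $\widehat E(v)=\widehat E_\bot(v)$. If $u$ is its shortest prefix in $U$, let $v'$ be $v$ with this prefix removed, and put
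$$\widehat E(v)=\widehat E_\bot(v)+\widehat E_u(v')-\widehat E_\bot(v').$$

Let $P_u$ be the probability of the answer $u$. If $P_u>0$, this answer occurs exactly when $u$ is a prefix of $v_j$. By (1) and the independence of the gaps, conditionally on this event $v'$ has the original law of $v$. By induction,
$$\mathbb E\widehat E=\mathbb E E_\bot+\sum_uP_u\,(\mathbb E E_u-\mathbb E E_\bot)=\mathbb E E .$$
Each level of the recursion makes at most three calls, which gives both bounds. ∎

As in computing with noisy tests [12], we repeat probes under a shared budget. Suppose a procedure needs at most $b$ successes, and each probe succeeds with probability at least $\nu$ given the past. The probability that it is unfinished after $T$ probes is at most
$$\Pr[\mathrm{Bin}(T,\nu)<b]\le 2^b\,\mathbb E\,2^{-\mathrm{Bin}(T,\nu)}\le 2^be^{-\nu T/2}.\tag{2}$$

For a set $J$ of gaps, let $\chi_J(A)=1$ if $A_j=B_j$ for all $j\in J$, and $\chi_J(A)=0$ otherwise.

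**Lemma 2.** *Let $r\ge\log_2k$ be an integer, let $|J|\le r$, and let $0<\eta<1$. There is a $(T,M)$-experiment that ignores its final tuple, with*
$$T=O\big(r\mu^{-2}+\mu^{-1}\log(1/\eta)\big),\qquad M=2^{O(r/\mu)},$$
*whose expectation is within $\eta$ of $\chi_J(A)$ under every $\mu$-law with a profile $A\in\mathcal L$. Its running time is polynomial in $T$, $M$ and the sizes of $\mathcal L$ and of the answers.*

*Proof.* The experiment has two phases.

*Phase 1: discarding profiles that lack many names.* For $C\in\mathcal L$ put $z_j(C)=|B_j\setminus C_j|$, and give $C$ the initial score $\omega(C)=1$. Treat the gaps $j\in J$ in turn. For a word $u$ define
$$\omega_u(C)=\begin{cases}\omega(C)(1+\mu)^{z_j(C)}&\text{if }u\in C_j^*,\\0&\text{otherwise,}\end{cases}$$
and let
$$U=\Big\{u:\sum_C\omega_u(C)\le2\sum_C\omega(C)\Big\}.$$
Repeat the probe $(j,U)$ until it returns some $u$, and then replace $\omega$ by $\omega_u$. If the phase is unfinished after $T_1$ probes in all, output 0.

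Suppose $A_j=B_j$, and let $u$ be the word of Poisson arrivals during $[0,1]$. Then
$$\Pr[u\in C_j^*]\le e^{-\mu z_j(C)}\le(1+\mu)^{-z_j(C)}.$$
By Markov's inequality, $u\in U$ with probability at least $1/2$. Independently, $\tau>1$ with probability $1/e$, and then $u$ is a prefix of the drawn word. So the probe succeeds with probability at least $1/(2e)>1/6$. By (2), we can choose $T_1=O(r+\log(1/\eta))$ so that, if $\chi_J(A)=1$, the phase is unfinished with probability at most $\eta/2$. If $\chi_J(A)=0$, the output 0 is correct.

Suppose the phase finishes. Call $C$ a *survivor* if its score is positive. The true profile $A$ survives, because every answer for gap $j$ lies in $A_j^*$. The total score is at most $k2^r\le4^r$. Since $(1+\mu)^{1/\mu}\ge2$, every survivor satisfies
$$\sum_{j\in J}z_j(C)\le 2r/\mu .$$
This bound holds whatever the answers were.

*Phase 2: inclusion–exclusion over the survivors.* For $j\in J$, the *atoms* are the pairs $(j,\{d\})$ with $d\in B_j$, and the pair $(j,\overline{B_j})$, where $\overline{B_j}$ is the set of names outside $B_j$. An atom $(j,X)$ is *active* in $C$ if $C_j\cap X\neq\emptyset$. Let $\mathrm{def}(C)$ be the set of atoms active in exactly one of $B$ and $C$. Then $\chi_J(C)=1$ if and only if $\mathrm{def}(C)$ is empty. For a survivor,
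$$|\mathrm{def}(C)|\le 2r/\mu+r\le a,\qquad\text{where } a=3r/\mu .$$

Let $\mathcal K$ be the family of all subsets of the sets $\mathrm{def}(C)$ of survivors. It contains every subset of $\mathrm{def}(A)$, so
$$\chi_J(A)=\sum_{Y\in\mathcal K}(-1)^{|Y|}\prod_{\xi\in Y}\mathbf 1[\xi\in\mathrm{def}(A)].$$
Each factor is either $\mathbf 1[\xi\text{ is active in }A]$ or one minus this indicator, according to the status of $\xi$ in $B$. Expanding gives at most $k4^a$ terms of the form
$$\pm\,\mathbf 1[\text{all atoms of }Y'\text{ are active in }A],\qquad |Y'|\le a .$$
Add zero terms until there are $M=2^r4^a$ terms, and choose one uniformly at random.

For a zero term, output 0. Otherwise, for each atom $(j,X)\in Y'$ in turn, probe gap $j$ with the set of words containing a name of $X$, until the probe succeeds. If all atoms are confirmed within $T_2$ probes in all, output $\pm M$, with the sign of the term. If not, output 0.

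An inactive atom is never confirmed. A probe for an active atom succeeds with probability at least $\mu$. By (2), conditionally on Phase 1, the expected output differs from $\chi_J(A)$ by at most $M2^ae^{-\mu T_2/2}$. This is at most $\eta/2$ for a suitable $T_2=O(r\mu^{-2}+\mu^{-1}\log(1/\eta))$. The errors of the two phases add up to at most $\eta$. ∎

We now pass from few gaps to all gaps, following the scheme of [9, 15]. We use the small-error approximation of OR from [7], in its univariate form (see [21]), normalized at 0:

> There is an absolute constant $c_0\ge1$ such that, for all integers $1\le\ell<R$, some real polynomial $q$ of degree at most $c_0\sqrt{R\ell}$ satisfies $q(0)=1$ and $|q(s)|\le2^{-\ell}$ for $s=1,\dots,R$.

These conditions form a linear program, so a rational $q$ can be found in time polynomial in $R$. Choose
$$\ell=\lceil\log_2(8k^2)\rceil,\quad \lambda=\ln(4/\mu),\quad R=\lceil16c_0^2\ell\lambda^2/\mu^2\rceil,\quad D=\lfloor c_0\sqrt{R\ell}\rfloor .$$
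Then
$$D\le R,\qquad \lambda D\le\mu R/4,\qquad \ell\le\mu R/4.\tag{3}$$
Write $q(s)=\sum_{i\le D}\gamma_i\binom si$. The coefficient $\gamma_i$ is the $i$-th finite difference of $q$ at 0. Since $|q|\le1$ on $\{0,\dots,R\}$, we have $|\gamma_i|\le2^i$.

Put $\mathrm{diff}(C)=\{j:C_j\ne B_j\}$ and $s(C)=|\mathrm{diff}(C)|$.

*The filter.* Say that $v$ *fits* $C$ if $v_j\in C_j^*$ for all $j$. Let $s^-(C)$ be the number of gaps with $B_j\not\subseteq C_j$. Call $C$ *deficient* if $(1-\mu)^{s^-(C)}\le1/(4k)$. Let $F(v)=1$ if $v$ fits $B$ and fits no deficient member of $\mathcal L$, and let $F(v)=0$ otherwise.

Fix a $\mu$-law with profile $A\in\mathcal L$, and put $f=\mathbb EF$. If $A=B$, then $v$ fits a given $C$ with probability at most $(1-\mu)^{s^-(C)}$. So in this case $f\ge3/4$.

If $A$ is deficient, then $f=0$. Otherwise, at least $s(A)-s^-(A)$ gaps satisfy $A_j\not\subseteq B_j$. Each of them independently prevents $v$ from fitting $B$ with probability at least $\mu$. Hence $f\le(1-\mu)^{s(A)-s^-(A)}$, and in all cases
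$$f\le4k\,e^{-\mu s(A)}.\tag{4}$$

*The correction.* Let $\mathcal N$ be the family of sets of size at most $D$ that are contained in $\mathrm{diff}(C)$ for some $C\in\mathcal L$ with $s(C)\le R$. Define
$$Q(A)=\sum_{I\in\mathcal N}\gamma_{|I|}\,\mathbf 1[I\subseteq\mathrm{diff}(A)]
=\sum_{I\in\mathcal N}\ \sum_{J\subseteq I}\gamma_{|I|}(-1)^{|J|}\chi_J(A).\tag{5}$$

Write $s=s(A)$. If $s\le R$, then $Q(A)=q(s)$. So $fQ(A)\ge3/4$ if $A=B$, and $|fQ(A)|\le2^{-\ell}\le 1/(2k)$ if $1\le s\le R$. If $s>R$, then
$$|Q(A)|\le\sum_{i\le D}2^i\binom si\le(4/\mu)^D(1+\mu/2)^s\le e^{\lambda D+\mu s/2}.$$
By (3) and (4),
$$|fQ(A)|\le4k\,e^{-\mu R/4}\le4k\,2^{-\ell}\le\frac1{2k}.$$

*The statistic.* Since $|\mathcal N|\le k2^R$, both the number of terms on the right of (5) and the sum of the absolute values of their coefficients are at most $k8^R$.

For each term, take the experiment of Lemma 2 for $\chi_J$, with $r=D+\ell$ and $\eta=1/(2k^28^R)$. Multiply its output by the value of $F$ on the final tuple. That tuple is independent of the probes, so the expectation is within $\eta$ of $f\chi_J(A)$. Turn each of these experiments into a statistic by Lemma 1, and let $\Phi_{\mathcal L,B}$ be their linear combination with the coefficients of (5). Then
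$$|\mathbb E\,\Phi_{\mathcal L,B}-fQ(A)|\le\frac1{2k},$$
which gives both inequalities of the theorem.

Finally, $r=O(\ell\lambda/\mu)$ and $\log(1/\eta)=O(\ell\lambda^2/\mu^2)$. So $T$, $\log M$ and $R$ are all $O(\ell\lambda^2/\mu^3)$. Therefore
$$|\Phi_{\mathcal L,B}|\le k8^R3^TM=k^{O(\lambda^2/\mu^3)},$$
and the bound on the running time follows in the same way. ∎

### Proof of Theorem 2

Let $\rho_t$ be the probability that an observation is made at a node carrying the entry $t$. Condition 2 of Definition 4 gives $\rho_t\ge n^{-2}$. So there are at most $n^2$ entries. The same condition shows that an entry has at most $n-1$ plain arguments, and hence at most $n+1$ gaps. By Proposition 2, conditionally on $t$, the runs of an observation follow a $\mu$-law with the profile of $t$.

**Lemma 3.** *With a batch of $O(n^4\mu^{-2}\log(n/\delta))$ observations, step I finds exactly the iterated names and the frames, with probability at least $1-\delta/2$.*

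*Proof.* Fix a word $w$, a side and a name $d$. Let $X$ be the number of children with head $d$ on this side if the observed word is $w$, and let $X=0$ otherwise. Put $h(i)=\Pr[X\ge i]$ for $i\ge1$.

Suppose $d$ is not iterated there. Then $X$ is determined by the entry. So each $h(i)$ is either 0 or at least $n^{-2}$, and $h(n)=0$.

Suppose $d$ is iterated there. Then $h(1)\ge\mu n^{-2}$. We claim that $h(i+1)\ge\mu h(i)$ for $i\ge1$. Condition on an entry of $w$. If no gap on this side allows $d$, then $X=0$, because $G$ is principled. Otherwise write $X=X_0+X_1$, where $X_0$ counts $d$ in the run of one gap that allows it. By Proposition 2, $X_0$ is independent of $X_1$, and
$$\Pr[X_0\ge a+1]\ge\mu\Pr[X_0\ge a]\quad\text{for every integer }a .$$
The claim follows. Since $h(i)\to0$, the first $i$ with $h(i)\le n^{-2}/2$ exists, and it satisfies $h(i)\ge\mu n^{-2}/2$.

An event of probability 0 almost surely has empirical frequency 0. So the test of step I is correct once at most $n$ values $h(i)$ for each triple are estimated to within $\mu n^{-2}/4$. There are at most $2n^3$ triples, so Hoeffding's inequality gives this with probability at least $1-\delta/4$. With the same probability every entry is observed. Since $G$ is principled, erasing the iterated names from an observation gives the frame of its entry. ∎

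Once the iterated names are known, the gaps and runs can be read from every observation.

**Lemma 4.** *Suppose step I is correct, and put $k=8n^2$. With batches of $O(n^4k^{2c_1}\log(n/\delta))$ observations, step II finds exactly the profiles of every frame, with probability at least $1-\delta/2$.*

*Proof.* Fix a frame. We show by induction that the list $\mathcal L$ is the set of restrictions of its true profiles to the pairs $(j,d)$ treated so far. This holds at the start.

If it holds before a pair is treated, then $\mathcal L'$ has at most $2n^2$ members and contains all the new restrictions. After the untreated pairs are erased, each entry with this frame gives a $\mu$-law whose profile lies in $\mathcal L'$. The quantity averaged for $B$ has expectation
$$\sum_t\rho_t\,\mathbb E_t\Phi_{\mathcal L',B},$$
where $t$ ranges over the entries with this frame.

By Theorem 1, this expectation is at least $n^{-2}/2-1/k=3n^{-2}/8$ if $B$ is a true restriction. Otherwise it is at most $1/k=n^{-2}/8$. So the pruning is correct if every average has error less than $n^{-2}/8$.

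The batch is independent of $\mathcal L'$, and the statistic is bounded by $k^{c_1}$. There are at most $n^2$ frames, $n(n+1)$ pairs per frame and $2n^2$ tests per pair. Hoeffding's inequality and a union bound finish the proof. ∎

A correct execution uses at most $1+n^3(n+1)$ batches, and we stop any execution that asks for more. Since $k\le n^5$, the number of observations is $n^{O(c_1)}\log_2(1/\delta)$. The bound on the running time follows from Theorem 1. Frames and profiles determine the entries, so Lemmas 3 and 4 prove the theorem. ∎

### Proof of Theorem 3

We use the standard two-point argument. Suppose two grammars are not strongly equivalent and their random DS are at total variation distance at most $\varepsilon$. A learner that succeeds on both with $N$ examples distinguishes them with advantage at least $1/3$. Hence
$$N\ge\frac1{3\varepsilon}.\tag{6}$$

We obtain close laws by matching moments. For $i,j\in\mathbb Z_{2m}$ put
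$$y_{ij}=\frac1{32m}\sin^2\frac{\pi(i-j)}{2m}.$$
Then $y_{ii}=0$, and $y_{ij}\ge1/(32m^3)\ge\mu$ for $j\ne i$. Let $P_i$ be the law on $\mathbb N^{2m}$ given by
$$P_i(u)=\prod_j(1-y_{ij})\,y_{ij}^{u_j},\qquad\text{and put}\qquad\Gamma=\frac1{2m}\sum_i(-1)^iP_i .$$

Expand $P_i(u)$ into monomials in the $y_{ij}$. Each $y_{ij}$ is a trigonometric polynomial of degree 1 in the angle $\pi i/m$. So a monomial of degree less than $m$ is a trigonometric polynomial of degree less than $m$, and its alternating sum over $i\in\mathbb Z_{2m}$ vanishes.

For fixed $i$, the absolute values of the remaining monomials, summed over all $u$, total at most
$$8^{-m}\prod_j\frac{1+8y_{ij}}{1-8y_{ij}}\le8^{-m}\Big(\frac{4m+1}{4m-1}\Big)^{2m}\le4\cdot8^{-m}\le2^{-m}.$$
Hence $\|\Gamma\|_1\le2^{-m}$.

Fix $a\ge1$. Take a flat frame with $2ma-1$ distinct plain arguments, and divide its $2ma$ right gaps into $a$ groups, each indexed by $\mathbb Z_{2m}$. With a tuple $(i_1,\dots,i_a)\in\mathbb Z_{2m}^a$ associate the type that has $d^*$ in every right gap except gap $i_b$ of each group $b$. Weight it so that the numbers of children in group $b$ have law $P_{i_b}$.

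Let $G_0$ consist of the types whose tuple has even sum, and $G_1$ of those whose tuple has odd sum. In each grammar the types are equally likely. Both grammars are principled.

The DS with one $d$ in each allowed gap of a type is generated by no other type. So $G_0$ and $G_1$ are not strongly equivalent. The difference of their laws is $2\Gamma^{\otimes a}$, so their total variation distance is at most $2^{-ma}$.

Put $n=32(2m)^a$. There are $2ma+1\le n$ names. Each type of $g$ has probability $2/(2m)^a$. Each type has a gap that contains $d$ with probability $1/(32m)$. Given the type, the expected sentence length is at most $3ma$, even if we also condition on that gap being nonempty. By Markov's inequality, the length is then at most $6ma\le n$ with probability at least $1/2$. So every entry, including that of the word of type $[d]$, satisfies condition 2, and both grammars are $(n,\mu)$-attested.

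By (6),
$$N\ge\tfrac13\,2^{ma}=\tfrac13\,(n/32)^{m/\log_2(2m)}.\qquad∎$$

### Proof of Theorem 4

Let $m\ge2$. In each case we give patterns $t_0,\dots,t_q$, with $1\le q\le2m$, together with their laws $P_i$ and real coefficients $\beta_i$. The pattern $t_0$ generates a word that no other $t_i$ generates, and
$$\beta_0\ge\frac1{2m+1},\qquad\sum_i|\beta_i|\le2,\qquad\Big\|\sum_i\beta_iP_i\Big\|_1\le\Big(\frac23\Big)^m.\tag{7}$$
Every iteration below continues with probability $1/2$.

*(a)* Take $t_0=d^*$ and $t_i=d^{i-1}$ for $1\le i\le m$. Put $\beta_0=1$ and $\beta_i=-2^{-i}$. The norm in (7) is $2^{-m}$. Only $t_0$ generates $d^m$.

*(b)* We use an alternating binomial sum; similar sums give lower bounds for the deletion channel [2]. For $0\le j\le2m$, take the pattern made of $j$ copies of $a^*b^*$, a plain argument $z$, and $2m-j$ further copies of $a^*b^*$. Give it the coefficient
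$$(-1)^{j-m}\binom{2m}j4^{-m}.$$
Let $t_0$ be the pattern with $j=m$. Its coefficient is at least $1/(2m+1)$, and it alone generates $(ab)^mz(ab)^m$.

Let $X$ and $Y$ be the operators on signed measures that add an independent word of $a^*b^*$ on the left and on the right, respectively. They commute. The added word is empty with probability $1/4$, so each is $1/4$ times the identity plus $3/4$ times a stochastic operator. Hence $(X-Y)/2$ has norm at most $3/4$ on $\ell_1$. Up to sign, our linear combination is $((X-Y)/2)^{2m}$ applied to the point mass at $z$. Its norm is at most $(9/16)^m$.

*(c)* Take $t_0=d_1^?\cdots d_m^?$, with each argument realized with probability $1/2$. For $1\le i\le m$, obtain $t_i$ by erasing $d_i^?$ and raising the probabilities of $d_1,\dots,d_{i-1}$ to $3/4$. Only $t_0$ generates $d_1\cdots d_m$.

Apply the identity
$$\mathrm{Ber}(1/2)=\tfrac13\,\mathrm{Ber}(0)+\tfrac23\,\mathrm{Ber}(3/4)$$
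to the coordinates in turn. This gives
$$P_0=\sum_{i=1}^m\tfrac13\big(\tfrac23\big)^{i-1}P_i+\big(\tfrac23\big)^mP'$$
for a probability law $P'$. So (7) holds with $\beta_0=1$ and $\beta_i=-\frac13(\frac23)^{i-1}$.

*Building the grammars.* In each case consider the positive measures
$$\sigma_0=\sum_i\max(\beta_i,0)P_i+\sum_{i\ne0}P_i,\qquad
\sigma_1=\sum_i\max(-\beta_i,0)P_i+\sum_{i\ne0}P_i .$$
Their masses lie between 1 and $2m+2$. After normalization they are the laws of two flat weighted grammars. The first has all the patterns and the second lacks $t_0$, so they are not strongly equivalent. Their total variation distance is at most $\|\sigma_0-\sigma_1\|_1\le(2/3)^m$.

In both grammars, each type of $g$ has probability $\Omega(m^{-2})$. There are $O(m)$ names, and each name other than $S$ is realized with probability at least $1/2$ by some $t_i$ with $i\ne0$. The expected sentence length under each type is $O(m)$. By Markov's inequality, both grammars are $(n,1/2)$-attested for all $n\ge Cm^2$, where $C$ is an absolute constant. Taking $m=\lfloor\sqrt{n/C}\rfloor$ in (6) gives
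$$N\ge\tfrac13\,(3/2)^m=2^{\Omega(\sqrt n)}.\qquad∎$$
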